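\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Hilb}{\mathcal{H}}
\newcommand{\Hyp}{\mathrm{Hyp}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\Pts}{\mathrm{Pts}}
\newcommand{\Thr}{\mathrm{Thr}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
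\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{No Dimension Characterizes PAC Learnability\\ of POVM Hypothesis Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the fundamental theorem of statistical learning has no analogue for classes of two-outcome quantum measurements. We construct a sequence of pure states with arbitrarily small pairwise overlaps, together with commuting measurements that test membership in each interval of the sequence. The class of all intervals is PAC learnable from $\widetilde O(\epsilon^{-2})$ samples. Its subclass of single points is not PAC learnable at all. Hence no condition that passes to subclasses, such as finiteness of a shattering dimension or of a covering number, characterizes learnability. Moreover, no estimator of the risk converges uniformly over the learnable class. The example refutes the published characterization by fat-shattering dimension and joint measurability, and rules out every repair of the same form. We add two results for the case where all states are admissible inputs. There, no scale-sensitive dimension with witnesses of bounded size characterizes learnability, and a jointly measurable class can be learnable by measuring four registers at a time although it is unlearnable by measuring one at a time.
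\end{abstract}

\section{Introduction}

The purpose of this work is to decide whether supervised learning from quantum states admits a fundamental theorem of the classical kind. We use the framework of~\cite{HPS,PM,MP}. A domain $\X$ of quantum states and a class $\Hyp$ of two-outcome positive operator-valued measures (POVMs) are known to a learner. State--label pairs are drawn from an unknown distribution on $\X\times\{0,1\}$. The learner sees the labels, receives one register prepared in each state, and measures the registers as it likes. It must return a member of $\Hyp$ that predicts the label of a new state almost as well as the best one.

In classical binary classification, learnability is equivalent both to finite VC dimension and to uniform convergence of the empirical risk~\cite{SSBD}. Two consequences of this theorem mention neither a particular dimension nor a particular estimator:
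\begin{itemize}
\item every subclass of a learnable class is learnable;
\item if a class is learnable, then the risks of all its members can be estimated simultaneously.
\end{itemize}

Magner and Padakandla~\cite{MP} asked for a necessary and sufficient condition for learnability of POVM classes, and for a universal learning rule. They observed that the ordinary empirical risk can fail to converge uniformly, and replaced it by a \emph{denoised} empirical risk. Their main theorem states that finite fat-shattering dimension characterizes learnability and that denoised empirical risk minimization (DERM) is universal.

We show that both consequences listed above are false in this framework. So the stated characterization fails, and it cannot be restored by a better dimension or a better estimator. The counterexample is built on the most familiar concept classes: intervals, thresholds and points on the line.

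\subsection{Prior work}

The framework was introduced in~\cite{HPS}. Sufficient conditions for learnability were developed in~\cite{PM,MP,HS}, and in a related model in~\cite{FQR}. The paper~\cite{HS} describes a quantum fundamental theorem as open. The recent paper~\cite{DM} proves a polynomial advantage for entangled learning rules, and deduces from~\cite{MP} that the advantage is at most polynomial for classes covered by few jointly measurable sets. In a different model, where concepts are arbitrary functions of the state, VC dimension is known to be insufficient~\cite{PG}. That result leaves room for other dimensions.

Estimating all risks at once is the \emph{shadow tomography} problem~\cite{Aar}. Finite classes are now known to need only polylogarithmically many samples, in any dimension~\cite{JHL,GPSTW}. Earlier protocols~\cite{Aar,BO} obtain the estimates by repeatedly searching for a badly estimated measurement. An agnostic learner can perform such a search, so it is natural to expect learning and estimation to be equivalent. The number of searches in these protocols grows with the dimension, however, and we show that the equivalence fails in infinite dimension.

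Classically, uniform convergence or proper learning can fail for general losses~\cite{SSSS}, for infinitely many labels~\cite{DS}, and for partial concepts~\cite{AHHM}. Dimensions have been ruled out for expectation maximization~\cite{BHMSY} and for distribution learning~\cite{LB}. The result closest to ours is due to Hopkins, Kane, Lovett and Mahajan~\cite{HKLM}, who separate learning from uniform estimation for a restricted family of input distributions. Their class has infinite VC dimension, and it is learnable because every hypothesis is nearly constant under every permitted distribution. That mechanism is unavailable here, since the learner must handle every mixture of domain states and every labelling.

Our construction borrows several ideas. The shares in it are those of Shamir~\cite{Sha}. Arranging that one message hides a secret while two conflicting messages expose it comes from electronic cash~\cite{CFN}. The set of share vectors is a pseudo-cube in the sense of~\cite{DS,BCDMY}, and was suggested by the square-free pseudo-cubes of~\cite{BCDMY}. The alternating weights that cancel erasures are familiar from population recovery~\cite{DRWY}. Theorem~\ref{thm:local} uses a diagonal argument in the spirit of~\cite{LB}. Theorem~\ref{thm:entangled} uses the likelihood-ratio method of earlier multi-copy separations such as~\cite{CCHL}; see also~\cite{NTGK}.

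\subsection{Our contributions}

\begin{enumerate}
\item \textbf{Learnability does not pass to subclasses:} Our main result, Theorem~\ref{thm:main}, gives a learnable POVM class with an unlearnable subclass. This excludes every monotone complexity measure at once. We also show that closure under unions is the only constraint on which unions of finitely many given classes are learnable.

\item \textbf{Learnability without any form of uniform convergence:} The same theorem gives a class all of whose subclasses are learnable, with a common sample bound, but whose risks cannot be estimated uniformly by any measurement of the training set.

\item \textbf{The domain of all states:} When every state is an admissible input, no dimension with witnesses of bounded size characterizes learnability (Theorem~\ref{thm:local}). In addition, no rule that measures registers one at a time is universal, even among jointly measurable classes (Theorem~\ref{thm:entangled}). This answers the question about block measurements that closes~\cite{MP}.
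\end{enumerate}

\textbf{Complete proofs appear in the supplementary material.}

\section{Main results: learnability, subclasses, and uniform convergence}

\subsection{Preliminaries}

All Hilbert spaces are separable and all classes that we construct are countable. We identify a two-outcome POVM $h$ with its outcome-$1$ operator, so $0\le h\le I$. For a distribution $\Dist$ on $\X\times\{0,1\}$, the \emph{risk} $R(h)$ is the probability that measuring $X$ with $h$ gives an outcome different from $Y$, where $(X,Y)\sim\Dist$.

A \emph{procedure} with $m$ samples receives $m$ independent examples from $\Dist$. It applies to the $m$ registers a joint POVM, which may depend on the labels, and reports the outcome. This includes every adaptive or randomized strategy. A procedure is \emph{single-copy} if it measures the registers one after another, once each, with POVMs that may depend on the labels and on earlier outcomes.

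\begin{definition}[PAC learnability~\cite{HPS,MP}]
A class $\Hyp$ is $(\epsilon,\delta)$-PAC learnable on $\X$ if some procedure with a fixed finite number of samples returns $\hat h\in\Hyp$ such that, for every $\Dist$, with probability at least $1-\delta$,
\[
R(\hat h)\le\inf_{h\in\Hyp}R(h)+\epsilon .
\]
It is PAC learnable if this holds for all $\epsilon,\delta\in(0,1)$.
\end{definition}

\begin{definition}[Uniform estimability]
A class $\Hyp$ is $(\epsilon,\delta)$-estimable on $\X$ if some procedure with a fixed finite number of samples returns numbers $(\hat R(h))_{h\in\Hyp}$ such that, for every $\Dist$, with probability at least $1-\delta$,
\[
\sup_{h\in\Hyp}|\hat R(h)-R(h)|\le\epsilon .
\]
It is uniformly estimable if this holds for all $\epsilon,\delta\in(0,1)$.
\end{definition}

Uniform convergence of any version of the empirical risk, denoised or not, implies uniform estimability. Uniform estimability implies learnability, by choosing a near-minimizer of $\hat R$.

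A class is \emph{jointly measurable} if all its members are obtained by classical post-processing of the outcome of one root POVM. Its \emph{fat-shattering dimension} is that of the functions $\rho\mapsto\Tr(h\rho)$ on $\X$.

\subsection{Intervals are learnable, but points are not}

Let $\N=\{1,2,\dots\}$. For $a,b\in\{0,1,\dots,\infty\}$, write $(a,b]=\{x\in\N:a<x\le b\}$. These sets, including the empty one, are the \emph{intervals}. The intervals $(\theta,\infty]$ with $\theta$ finite are the \emph{thresholds}.

\begin{theorem}[Failure of the fundamental theorem for POVM classes]
\label{thm:main}
Fix $\eta\in(0,1/2)$. There are a domain $\X=\{\psi_x\}_{x\in\N}$ of pure states, with $|\ip{\psi_x}{\psi_{x'}}|\le\eta$ for $x\ne x'$, and POVMs $h_J$, one for each interval $J$ and all diagonal in a common basis, such that
\begin{equation}
\label{eq:noise}
\bra{\psi_x}h_J\ket{\psi_x}=
\begin{cases}1-\eta,&x\in J,\\ \eta,&x\notin J.\end{cases}
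\end{equation}
Let $\Int$, $\Thr$ and $\Pts$ be the classes of $h_J$ with $J$ an interval, a threshold and a single point, respectively. Then the following hold.
\begin{enumerate}
\item $\Int$ is PAC learnable by a single-copy rule with $O\big(\epsilon^{-2}\log\frac{2}{\epsilon\delta}\big)$ samples. So is every nonempty subclass of $\Thr$. The implied constant is absolute.
\item $\Pts$ is not $(\epsilon,\delta)$-PAC learnable for any $\epsilon<1-2\eta$ and $\delta<1$.
\item $\Thr$, and hence $\Int$, is not $(\epsilon,\delta)$-estimable for any $\epsilon<1/2-\eta$ and $\delta<1$.
\end{enumerate}
\end{theorem}

All risks lie in $[\eta,1-\eta]$, so parts 2 and 3 exclude every nontrivial accuracy and confidence. They hold against arbitrary entangled measurements. If the states were exactly orthogonal, all three classes would be learnable and uniformly estimable by classical VC theory. An arbitrarily small overlap is thus enough to break the classical picture.

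The idea is to make a state easy to compare but hard to identify. We write each $x$ as a word of some length $L$, and $\psi_x$ carries one \emph{share} for each position of the word. Every share is erased with small probability. No share is determined by the others, so a bounded number of copies cannot identify a long word. However, if two words first differ at position $t$, then their shares at position $t$ alone reveal their entire common prefix. One copy of each of two different states therefore yields, with constant probability, a threshold that separates them. Such thresholds are all that a learner for intervals needs.

\subsection{Consequences for characterizations of learnability}

Since $\Pts\subseteq\Int$, the next statement is immediate.

\begin{corollary}[No monotone characterization]
\label{cor:nodim}
On the domain of Theorem~\ref{thm:main}, no property of POVM classes that is inherited by subclasses is equivalent to PAC learnability.
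\end{corollary}

This covers any combination of finiteness or growth conditions on quantities that cannot increase when hypotheses are removed. Examples are shattering dimensions with witnesses of any size, dimensions of finite character~\cite{BHMSY}, Rademacher complexities, packing numbers, and joint measurability covering numbers. The quantities may depend on the operators and the states in any way.

Theorem~\ref{thm:main} also separates proper from improper binary classification: $\Pts$ becomes learnable once the learner may answer with an interval.

One structural law does survive. The union of two learnable classes is learnable, since one can run both learners and compare their outputs on fresh samples. For unions of finitely many given classes, there is no other law.

\begin{corollary}[Every union-closed pattern occurs]
\label{cor:unions}
Let $\mathcal U$ be a family of subsets of $\{1,\dots,n\}$ that contains $\emptyset$ and is closed under unions. There are classes $\Hyp_1,\dots,\Hyp_n\subseteq\Int$ such that, for every nonempty $S\subseteq\{1,\dots,n\}$, the class $\bigcup_{i\in S}\Hyp_i$ is PAC learnable if and only if $S\in\mathcal U$.
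\end{corollary}

\begin{remark}[The fat-shattering characterization]
The class $\Pts$ is jointly measurable and, by~\eqref{eq:noise}, has fat-shattering dimension at most $1$ at every scale. It is therefore a counterexample to the sufficiency statements in Theorem~4 and Corollary~1 of~\cite{MP}. The proof there bounds a Rademacher average over \emph{outcomes of the root POVM} using the fat-shattering dimension over \emph{input states}. The second quantity does not control the first.
\end{remark}

\begin{remark}[Scope of the construction]
Theorem~\ref{thm:main} uses the freedom, which is part of the framework, to choose $\X$. It does not need coherence: the three conclusions persist if each $\psi_x$ is dephased in the common basis, because our learner measures in that basis and dephasing cannot help any procedure. The finite-dimensional separation grows slowly. For fixed $\eta$, the construction on $q$ qubits gives a lower bound of $\Omega(\log\log q)$ samples for points, against a bound independent of $q$ for intervals.
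\end{remark}

\section{Main results: the domain of all states}

In this section $\X$ is the set of all density operators on an infinite-dimensional space. We do not know whether learnability passes to subclasses on this domain. We can nevertheless exclude dimensions of the usual kind.

\begin{definition}[Dimension with bounded witnesses]
A dimension with bounded witnesses assigns to each class $\Hyp$ and each $\gamma>0$ a value $\dim_\gamma(\Hyp)\in\{0,1,\dots,\infty\}$, nonincreasing in $\gamma$, with the following property. For all $\gamma$ and $k$ there is a positive integer $s(\gamma,k)$ such that $\dim_\gamma(\Hyp)\ge k$ if and only if $\dim_\gamma(\Hyp')\ge k$ for some $\Hyp'\subseteq\Hyp$ with at most $s(\gamma,k)$ members.
\end{definition}

The fat-shattering dimension and its sequential version are examples, with $s(\gamma,k)=2^k$. The definition places no restriction on how a witness is examined. For instance, it may take account of commutators or of incompatibility.

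\begin{theorem}[No dimension with bounded witnesses]
\label{thm:local}
For no dimension with bounded witnesses is PAC learnability on all states equivalent to finiteness of $\dim_\gamma$ for every $\gamma>0$. This remains true among countable classes of rank-one projectors.
\end{theorem}

Our last result concerns universal learning rules.

\begin{theorem}[No single-copy rule is universal]
\label{thm:entangled}
There is a jointly measurable class that is PAC learnable on all states by measuring four registers at a time, but is not $(1/8,1/2)$-PAC learnable by any single-copy procedure.
\end{theorem}

DERM is single-copy for every choice of partition and root POVMs, so it is not universal. Theorem~\ref{thm:entangled} also contradicts the polynomial bound on the advantage of entangled rules in~\cite[Theorem~2]{DM}, which was derived from the sample complexity claimed for DERM.

\section{Conclusion}

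We have shown that learnability of POVM classes is not inherited by subclasses and does not imply uniform estimability. Any correct characterization in this framework must therefore reflect the fact that extra hypotheses can make learning easier. Any universal rule must sometimes measure registers jointly.

Two questions remain. The first is whether learnability implies uniform estimability when $\X$ consists of all states. Theorem~\ref{thm:local} does not decide this. The second is how large the gap between learning and estimation can be on $q$ qubits.

\section{Supplementary material: proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has six steps.
\begin{enumerate}
\item We define words and their shares.
\item We encode the shares in pure states.
\item We construct measurements satisfying~\eqref{eq:noise}.
\item We show that pairs of samples produce good candidate thresholds.
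\item We turn the candidates into learning rules, proving part 1.
\item We show that boundedly many copies cannot identify a word, proving parts 2 and 3.
\end{enumerate}
Throughout, $\kappa=\eta/4<1/8$.

\paragraph{Step 1: Words and shares}
Fix $L\ge1$. We define finite fields $F_s$ of characteristic two and finite sets $V_s$, for $s=L,L-1,\dots,1$. Put $F_L=\F_2$. Given $F_s$, let $V_s$ be the set of multilinear polynomials over $F_s$ in the variables $T_{s+1},\dots,T_L$. If $s>1$, let $F_{s-1}$ be the field with $|V_s|$ elements. For $s<t$ we have $|F_s|\ge|V_t|$, so we may fix an injection $\iota_{s,t}:V_t\to F_s$.

The \emph{words} of length $L$ are the elements $x=(x_1,\dots,x_L)$ of $W_L=V_1\times\dots\times V_L$. The $t$th \emph{share} of $x$ lists $x_t$, followed by every earlier entry with the variable $T_t$ evaluated at the point named by $x_t$:
\[
\sh_t(x)=\Big(x_t;\ x_1\big|_{T_t=\iota_{1,t}(x_t)},\ \dots,\ x_{t-1}\big|_{T_t=\iota_{t-1,t}(x_t)}\Big).
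\]
Let $x^{(s)}$ be the word obtained from $x$ by replacing $x_s$ with
\[
x_s+\prod_{t=s+1}^{L}\big(T_t-\iota_{s,t}(x_t)\big),
\]
where an empty product equals $1$.

\begin{lemma}[Properties of shares]
\label{lem:shares}
Let $x,x'\in W_L$.
\begin{enumerate}
\item The first $t$ shares of $x$ and $x'$ agree if and only if their first $t$ entries agree.
\item If $x$ and $x'$ first differ at position $t$, then $x_1,\dots,x_t$ can be computed from $\sh_t(x)$ and $\sh_t(x')$.
\item Each map $x\mapsto x^{(s)}$ is an involution, and $\sh_t(x^{(s)})\ne\sh_t(x)$ if and only if $t=s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 holds because $\sh_t(x)$ contains $x_t$ and depends only on $x_1,\dots,x_t$.

For part 2, let $s<t$ and write $x_s=x'_s=A+T_tB$, where $A$ and $B$ do not involve $T_t$. The two shares give $A+uB$ for two known, distinct values $u\in F_s$. These determine $A$ and $B$.

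For part 3, the added polynomial is nonzero and does not depend on $x_s$. So the map is an involution in characteristic two, and it changes the $s$th share. Shares with $t<s$ do not involve $x_s$. For $t>s$, the added polynomial vanishes at $T_t=\iota_{s,t}(x_t)$, so the $t$th share is unchanged.
\end{proof}

Order each $V_s$ arbitrarily and order $W_L$ lexicographically. List the \emph{blocks} $W_1,W_2,\dots$ one after another. Since each block is finite, this identifies the ordered set of all words with $\N$.

\paragraph{Step 2: The states}
A \emph{pattern} of length $L$ is a tuple $z=(z_1,\dots,z_L)$ in which each $z_t$ is either the symbol $\bot$ or the $t$th share of some word in $W_L$. Let $\mathcal K$ be the Hilbert space with one orthonormal basis vector for each pattern of each length. For $x\in W_L$, set
\[
\ket{\phi_x}=\bigotimes_{t=1}^{L}\Big(\sqrt{1-\kappa}\,\ket{\sh_t(x)}+\sqrt\kappa\,\ket\bot\Big)\in\mathcal K,
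\qquad
\ket{\psi_x}=\ket{\phi_x}\otimes\ket{\phi_x}.
\]
States from different blocks are orthogonal. Within a block,
\begin{equation}
\label{eq:overlap}
\ip{\phi_x}{\phi_{x'}}=\kappa^{|\{t\,:\,\sh_t(x)\ne\sh_t(x')\}|}.
\end{equation}
In particular, distinct states $\psi_x$ have overlap at most $\kappa^2\le\eta$.

Let $Q_x$ be the distribution of the pattern obtained by replacing each share of $x$ by $\bot$, independently, with probability $\kappa$. Measuring $\psi_x$ in the pattern basis of $\mathcal K\otimes\mathcal K$ gives two independent samples from $Q_x$. This measurement will be our root POVM.

\paragraph{Step 3: The measurements}

\begin{lemma}[Unbiased comparison with a known word]
\label{lem:compare}
For each $\theta\in\{0,1,\dots,\infty\}$ there is a function $g_\theta$ from patterns to $[-\eta/3,1+\eta/3]$ such that $\E_{z\sim Q_x}[g_\theta(z)]=\one[x>\theta]$ for all $x\in\N$.
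\end{lemma}

\begin{proof}
Take $g_0=1$ and $g_\infty=0$. Otherwise $\theta$ is a word in some $W_L$. On patterns of length $L'\ne L$, set $g_\theta=\one[L'>L]$.

For a pattern $z$ of length $L$, call position $t$ a \emph{conflict} if $z_t\notin\{\bot,\sh_t(\theta)\}$, and let $N_t$ be the number of conflicts before position $t$. Let $e_t=1$ if $z_t\ne\bot$ and the first entry of $z_t$ exceeds $\theta_t$, and let $e_t=0$ otherwise. With $\beta=\kappa/(1-\kappa)$, define
\[
g_\theta(z)=\frac1{1-\kappa}\sum_{t=1}^{L}(-\beta)^{N_t}e_t .
\]

Let $z\sim Q_x$ with $x\in W_L$. Then $(-\beta)^{N_t}$ is a product of independent factors, one for each $s<t$. The $s$th factor equals $1$ if $\sh_s(x)=\sh_s(\theta)$. Otherwise its mean is $\kappa-(1-\kappa)\beta=0$. The variable $e_t$ is independent of these factors and has mean $(1-\kappa)\one[x_t>\theta_t]$. By Lemma~\ref{lem:shares}(1),
\[
\E[g_\theta(z)]=\sum_{t=1}^L\one[x_s=\theta_s\text{ for all }s<t]\;\one[x_t>\theta_t]=\one[x>\theta].
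\]

For any pattern, $e_t=1$ only at conflicts, so the nonzero terms of the sum have distinct exponents. Summing the odd and the even powers separately gives
\[
-\frac{\kappa}{1-2\kappa}=\frac{-\beta}{(1-\kappa)(1-\beta^2)}\le g_\theta(z)\le\frac1{(1-\kappa)(1-\beta^2)}=1+\frac\kappa{1-2\kappa}.
\]
Finally, $\kappa/(1-2\kappa)\le\eta/3$.
\end{proof}

For a nonempty interval $J=(a,b]$, define
\[
f_J(z,\tilde z)=\eta+(1-2\eta)\,g_a(z)\big(1-g_b(\tilde z)\big),
\]
and put $f_\emptyset=\eta$. Both $g_a$ and $1-g_b$ take values in $[-\eta/3,1+\eta/3]$, so their product lies in $[-\eta,1+\eta]$. Hence $0\le f_J\le1$. Let $h_J$ be the diagonal operator on $\mathcal K\otimes\mathcal K$ with entries $f_J(z,\tilde z)$. Lemma~\ref{lem:compare} and the independence of $z$ and $\tilde z$ give~\eqref{eq:noise}.

We now regard $\Dist$ as a distribution on $\N\times\{0,1\}$, with marginal $\mu$ on $\N$. By~\eqref{eq:noise},
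\begin{equation}
\label{eq:risk}
R(h_J)=\eta+(1-2\eta)\Pr\big[\one[X\in J]\ne Y\big],
\qquad
|R(h_J)-R(h_{J'})|\le\mu(J\triangle J').
\end{equation}

\paragraph{Step 4: Finding thresholds from pairs of samples}
For a pattern $z$ of length $L$, let $\last(z)$ be the largest word in $W_L$. If $z\sim Q_x$, then $\last(z)\ge x$.

\begin{lemma}[Separating two unknown words]
\label{lem:cut}
There is a function $\cut$ from pairs of patterns to $\N\cup\{0\}$ such that, for all $x<x'$ and independent $z\sim Q_x$, $z'\sim Q_{x'}$,
\[
\Pr[x\le\cut(z,z')<x']\ge1/2 .
\]
\end{lemma}

\begin{proof}
If $z$ and $z'$ have different lengths, return $\last(z)$. This always succeeds.

Otherwise, find the first position $t$ at which $z_t$ and $z'_t$ are distinct and neither is $\bot$. Apply the computation of Lemma~\ref{lem:shares}(2) to $z_t$ and $z'_t$, obtaining a prefix of length $t$. Return the largest word of the block with that prefix. If any of this is undefined, return $0$.

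Suppose $x$ and $x'$ first differ at position $t_*$. With probability $(1-\kappa)^2\ge1/2$, neither pattern is erased there. All earlier shares agree, so in that case $t=t_*$ and the computed prefix is $(x_1,\dots,x_{t_*})$. The largest word with this prefix is at least $x$ and less than $x'$.
\end{proof}

For $a\le b$ in $\{0,1,\dots,\infty\}$, put $d(a,b)=d(b,a)=\mu((a,b])$. Take $2k$ training registers, measure each with the root POVM, and keep the first pattern from each. Group these patterns into pairs $(z^i,z'^i)$, and let
\[
C=\{0\}\cup\{\cut(z^i,z'^i),\ \last(z^i)\ :\ 1\le i\le k\}.
\]

\begin{lemma}[The candidates approximate any fixed threshold]
\label{lem:net}
Fix $\theta\in\{0,1,\dots,\infty\}$ and $\alpha\in(0,1)$. With probability at least $1-e^{-k\alpha^2/2}$, some $c\in C$ satisfies $d(c,\theta)\le\alpha$.
\end{lemma}

\begin{proof}
If $d(0,\theta)\le\alpha$, take $c=0$. Otherwise let $p$ be the largest integer with $\mu((p-1,\theta])>\alpha$. It exists even when $\theta=\infty$, because the tails of $\mu$ tend to zero. Then $p\le\theta$ and $d(p,\theta)\le\alpha$.

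If $d(\theta,\infty)\le\alpha$, then every $c\ge p$ is suitable. Each pair has $\last(z^i)\ge p$ with probability at least $\alpha$.

Otherwise let $p'$ be the smallest integer with $\mu((\theta,p'])>\alpha$. Every $c$ with $p\le c<p'$ is suitable. With probability at least $\alpha^2$, the words $x,x'$ underlying a pair satisfy $p\le x\le\theta<x'\le p'$. Given such words, $\cut(z^i,z'^i)$ is suitable with probability at least $1/2$, by Lemma~\ref{lem:cut}.

In both cases the $k$ pairs succeed independently, each with probability at least $\alpha^2/2$.
\end{proof}

\paragraph{Step 5: The learning rules}
Set $\alpha=\epsilon/8$ and $k=\lceil2\alpha^{-2}\ln(6/\delta)\rceil$, so that Lemma~\ref{lem:net} fails with probability at most $\delta/6$. For the analysis, fix a member $h_J$ of the class whose risk is within $\epsilon/4$ of the infimum.

We treat three kinds of class; the third is needed for Corollary~\ref{cor:unions}. In each case the learner forms a list of at most $(2k+1)^3$ members of the class. We check that, with probability at least $1-\delta/2$, the list contains some $h_{J'}$ with $\mu(J\triangle J')\le2\alpha$.
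\begin{enumerate}
\item \emph{All intervals.} List $(c,c']$ for all $c,c'\in C$. If $J=(a,b]$, then $\mu(J\triangle(c,c'])\le d(a,c)+d(b,c')$. Apply Lemma~\ref{lem:net} to $a$ and to $b$.

\item \emph{Thresholds $(\theta,\infty]$ with $\theta$ in a nonempty set $\Theta\subseteq\N\cup\{0\}$.} For each $c\in C$, list the largest element of $\Theta$ that is at most $c$ and the smallest that is at least $c$, when they exist. If $J=(\theta,\infty]$ and $d(c,\theta)\le\alpha$, one of these lies weakly between $c$ and $\theta$. It is therefore within distance $\alpha$ of $\theta$.

\item \emph{The class $\Int(\Lambda)$}, for $\Lambda\subseteq\N$, which consists of the empty interval and all intervals contained in a single block $W_L$ with $L\in\Lambda$. List $\emptyset$ and the sets $(c,c']\cap W_L$, where $c,c'\in C$ and $L\in\Lambda$ is the length of an observed pattern. If $\mu(J)\le\alpha$, then $\emptyset$ suffices. Otherwise the block containing $J$ is observed except with probability $(1-\alpha)^{2k}\le\delta/6$. Now argue as in case 1, noting that intersection with this block cannot enlarge the symmetric difference with $J$.
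\end{enumerate}

Next, measure $m'=\lceil8\epsilon^{-2}\ln(4(2k+1)^3/\delta)\rceil$ fresh registers with the root POVM. For each listed interval $J'$, average the quantity $|Y-f_{J'}(z,\tilde z)|$ over these examples. This quantity lies in $[0,1]$ and has mean $R(h_{J'})$. By Hoeffding's inequality and a union bound, all the averages are within $\epsilon/4$ of their means with probability at least $1-\delta/2$.

Return the listed hypothesis with the smallest average. By~\eqref{eq:risk}, with probability at least $1-\delta$ its excess risk is at most $\epsilon/4+2\alpha+\epsilon/2=\epsilon$. The rule uses $2k+m'=O(\epsilon^{-2}\log\frac2{\epsilon\delta})$ samples. This proves part 1.

\paragraph{Step 6: A word cannot be identified}

\begin{lemma}[Identification bound]
\label{lem:identify}
Let $(M_x)_{x\in W_L}$ be positive operators on $m$ registers with $\sum_xM_x\le I$, and let $\Psi_x=\psi_x^{\otimes m}$. Then
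\[
\frac1{|W_L|}\sum_{x\in W_L}\bra{\Psi_x}M_x\ket{\Psi_x}\le\frac4{L\kappa^{4m}} .
\]
\end{lemma}

\begin{proof}
Put $\lambda=\kappa^{2m}$. By Lemma~\ref{lem:shares}(3), the words $x$ and $x^{(s)}$ differ in exactly one share. For $s\ne t$, the words $x^{(s)}$ and $x^{(t)}$ differ in exactly two. So~\eqref{eq:overlap} gives
\[
\ip{\Psi_x}{\Psi_{x^{(s)}}}=\lambda,
\qquad
\ip{\Psi_{x^{(s)}}}{\Psi_{x^{(t)}}}=\lambda^2\quad(s\ne t).
\]
Define $\Phi_x=(\lambda L)^{-1}\sum_{s=1}^L\Psi_{x^{(s)}}$. Then $\ip{\Psi_x}{\Phi_x}=1$, and hence
\[
\|\Psi_x-\Phi_x\|^2=\|\Phi_x\|^2-1=\frac{L+L(L-1)\lambda^2}{\lambda^2L^2}-1\le\frac1{\lambda^2L}.
\]
Using $M_x\le I$ and then the Cauchy--Schwarz inequality,
\[
\bra{\Psi_x}M_x\ket{\Psi_x}
\le2\|\Psi_x-\Phi_x\|^2+2\|M_x^{1/2}\Phi_x\|^2
\le\frac2{\lambda^2L}\Big(1+\sum_{s=1}^L\bra{\Psi_{x^{(s)}}}M_x\ket{\Psi_{x^{(s)}}}\Big).
\]
Sum over $x$. For each $s$, substitute $y=x^{(s)}$, so that $x=y^{(s)}$. The double sum becomes
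\[
\sum_{y\in W_L}\bra{\Psi_y}\Big(\sum_{s=1}^LM_{y^{(s)}}\Big)\ket{\Psi_y}\le|W_L|,
\]
because $y^{(1)},\dots,y^{(L)}$ are distinct. The claim follows.
\end{proof}

Let $\Dist_x$ be the point mass at $(\psi_x,1)$. Under $\Dist_x$, the hypothesis $h_{\{x\}}$ has risk $\eta$, and every other member of $\Pts$ has risk $1-\eta$. So a learner for $\Pts$ with $\epsilon<1-2\eta$ identifies $x$ with probability at least $1-\delta$.

Likewise, the risk of $h_{(\theta,\infty]}$ under $\Dist_x$ is $\eta$ for $\theta<x$ and $1-\eta$ for $\theta\ge x$. Given estimates with error less than $1/2-\eta$, we recover $x$ as the least $\theta$ whose estimate exceeds $1/2$.

In either case the labels do not depend on $x$, so the procedure is one fixed POVM applied to $\Psi_x$. Lemma~\ref{lem:identify} gives
\[
1-\delta\le\frac{4}{L\kappa^{4m}}\qquad\text{for every }L.
\]
This is impossible for fixed $m$, which proves parts 2 and 3. \qed

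\medskip
For the quantitative remark after Corollary~\ref{cor:unions}, note that $\log_2|V_s|=2^{L-s}\log_2|V_{s+1}|\le2^{L^2}$. The states of block $L$ thus fit on $2^{O(L^2)}$ qubits, and the last display forces $m=\Omega(\log L)$ on that block.

\subsection{Proof of Corollary~\ref{cor:unions}}

For each $S\notin\mathcal U$, the union of the members of $\mathcal U$ contained in $S$ belongs to $\mathcal U$, so it is a proper subset of $S$. Choose $i_S\in S$ outside this union. Also choose pairwise disjoint infinite sets $\Lambda_S\subseteq\N$, one for each $S\notin\mathcal U$.

Let $\Hyp_i$ consist of $h_\emptyset$ together with the following hypotheses, for each $S\notin\mathcal U$:
\begin{itemize}
\item all of $\Int(\Lambda_S)$, if $i\notin S$;
\item all $h_{\{x\}}$ with $x\in W_L$ and $L\in\Lambda_S$, if $i=i_S$.
\end{itemize}

Let $T\in\mathcal U$ be nonempty. If $i_S\in T$, then $T\not\subseteq S$ by the choice of $i_S$, and so $\bigcup_{i\in T}\Hyp_i$ contains all of $\Int(\Lambda_S)$. Hence this union equals $\Int(\Lambda)$ for some $\Lambda$. It is learnable by Step 5 above.

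Now let $S\notin\mathcal U$, $L\in\Lambda_S$ and $x\in W_L$. The only interval containing $x$ in $\bigcup_{i\in S}\Hyp_i$ is $\{x\}$. Since $\Lambda_S$ is infinite, Step 6 shows that this union is not learnable. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

We first give a sufficient condition for learnability, which we also use for Theorem~\ref{thm:entangled}. We then build finite classes that are hard to learn although their small subclasses satisfy this condition, and finish with a diagonal argument. For a unit vector $v$, write $P_v=\ket v\bra v$.

\paragraph{Step 1: A sufficient condition}

\begin{lemma}[Bounded sums of tensor powers]
\label{lem:bounded}
Let $V$ be a countable set of unit vectors with $\sum_{v\in V}P_v^{\otimes r}\le BI$ for some integer $r\ge1$ and some finite $B>0$. Then every POVM class of the form $\{aI+bP_v:v\in V\}$, with $a,b$ fixed, is uniformly estimable on all states by measuring $r$ registers at a time.
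\end{lemma}

\begin{proof}
Put $\rho_y=\E[\one[Y=y]X]$, so that $R(h)=\Tr\rho_1+\Tr(h(\rho_0-\rho_1))$. The traces $\Tr\rho_y$ can be estimated from the labels. It remains to estimate all the numbers $\Tr(P_v\rho_y)$.

Split the examples into $n$ groups of size $r$. If all labels in a group equal $y$, measure the group with the operators $P_v^{\otimes r}/B$, completed to a POVM by one extra outcome. On outcome $v$, record $(v,y)$. Each group produces this record with probability $p_{v,y}=(\Tr P_v\rho_y)^r/B$. The empirical frequencies satisfy
\[
\E\sup_{v,y}(\hat p_{v,y}-p_{v,y})^2\le\sum_{v,y}\frac{p_{v,y}}n\le\frac1n .
\]
Moreover $|(B\hat p_{v,y})^{1/r}-\Tr P_v\rho_y|\le(B|\hat p_{v,y}-p_{v,y}|)^{1/r}$. Markov's inequality completes the proof.
\end{proof}

We verify the hypothesis of this lemma using a standard fact. For finitely many unit vectors, the norm of $\sum_vP_v$ equals the norm of their Gram matrix, so
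\begin{equation}
\label{eq:gram}
\Big\|\sum_vP_v\Big\|\le\max_v\sum_w|\ip vw| .
\end{equation}

\paragraph{Step 2: Hard classes of nearly orthogonal projectors}
For each integer $j\ge1$ and prime $q>4j$, take a copy of $\C^q\otimes\C^q$, which we call the \emph{cell} $(j,q)$. Our Hilbert space is the orthogonal sum of all cells. In the cell $(j,q)$, let $G_{j,q}$ be the class of projectors onto the vectors
\[
v_f=q^{-1/2}\sum_{u\in\F_q}\ket{u,f(u)},\qquad f\in\F_q[T],\quad\deg f\le2j .
\]
There are $q^{2j+1}$ such vectors. Two of them have overlap at most $2j/q<1/2$.

We claim that a union of classes $G_{j,q_j}$, one for each $j\ge1$, is not $(1/2,1/2)$-PAC learnable. Under the point mass at $(v_f,1)$, the projector onto $v_f$ has risk $0$ and every other hypothesis has risk at least $3/4$. So a learner must identify $f$. Suppose it uses $m$ samples, and take $j\ge m$ and $q=q_j$. Let $\Pi$ project onto the $m$th tensor power of the cell. If $M_f$ is the operator for the output $f$, the average success probability is at most
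\[
q^{-(2j+1)}\sum_f\Tr(M_f\Pi)\le q^{2m-2j-1}\le1/q<1/2 .
\]
This proves the claim.

\paragraph{Step 3: Diagonalization}
Suppose that a dimension with bounded witnesses characterizes learnability among countable classes of rank-one projectors. By its definition, $\dim_\gamma$ is monotone under inclusion. Call a finite set $S\subseteq\bigcup_{j,q}G_{j,q}$ \emph{sparse} if $\sum_{P\in S}P\le2I$.

\emph{Claim.} For each finite class $A$ of rank-one projectors and each $\gamma>0$, there are an integer $k$ and a finite set $\mathcal B$ of cells such that $\dim_\gamma(A\cup S)<k$ for every sparse $S$ that avoids the cells in $\mathcal B$.

If not, we can successively choose sparse sets $S_1,S_2,\dots$, occupying pairwise disjoint sets of cells, with $\dim_\gamma(A\cup S_k)\ge k$. The projectors in $A\cup\bigcup_kS_k$ sum to at most $(|A|+2)I$. This class is learnable by Lemma~\ref{lem:bounded}, yet its dimension at scale $\gamma$ is infinite. This contradiction proves the claim.

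Now put $A_0=\emptyset$. For $j=1,2,\dots$, apply the claim to $A_{j-1}$ and $\gamma=1/j$, obtaining $k_j$ and $\mathcal B_j$. Let $s_j=s(1/j,k_j)$. Choose a prime $q_j>4j\max_{i\le j}s_i$ such that the cell $(j,q_j)$ lies outside $\mathcal B_1\cup\dots\cup\mathcal B_j$. Put $A_j=A_{j-1}\cup G_{j,q_j}$, and let $\Hyp=\bigcup_jA_j$.

Fix $j$, and let $\Hyp'\subseteq\Hyp$ have at most $s_j$ members. The set $S=\Hyp'\setminus A_{j-1}$ avoids $\mathcal B_j$. Its vectors have pairwise overlaps at most $1/s_j$, so it is sparse by~\eqref{eq:gram}. Hence
\[
\dim_{1/j}(\Hyp')\le\dim_{1/j}(A_{j-1}\cup S)<k_j .
\]
It follows that $\dim_{1/j}(\Hyp)<k_j$ for every $j$. So $\Hyp$ has finite dimension at every scale, although it is not learnable by Step 2. \qed

\subsection{Proof of Theorem~\ref{thm:entangled}}

We use two published facts. For every odd prime $d$, there are $d+1$ orthonormal bases of $\C^d$ such that vectors from different bases satisfy $|\ip vw|^2=1/d$~\cite{WF}. The set $V_d$ of all $d(d+1)$ basis vectors is a $2$-design~\cite{KR}, meaning that
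\begin{equation}
\label{eq:design}
\frac1{|V_d|}\sum_{v\in V_d}P_v\otimes P_v=\frac{I+\mathrm{SWAP}}{d(d+1)} .
\end{equation}
Let $\Hilb=\bigoplus_d\C^d$, with the sum over odd primes. The class consists of the operators
\[
h_v=\tfrac12I+\tfrac14P_v,\qquad v\in\textstyle\bigcup_dV_d .
\]

\paragraph{Step 1: Joint measurability}
On $\C^d$, consider the POVM $M(\mathrm du)=d\,P_u\,\mathrm du$, where $\mathrm du$ is the uniform probability measure on unit vectors. Fix $v\in V_d$. Under $\mathrm du$, the variable $t=|\ip uv|^2$ has density $(d-1)(1-t)^{d-2}$ on $[0,1]$.

Let $A=\int(1-t)^dM(\mathrm du)$. By unitary invariance, $A$ is a linear combination of $I$ and $P_v$ on $\C^d$. Direct integration gives
\[
\Tr A=\frac{d(d-1)}{2d-1},\qquad\bra vA\ket v=\frac{d-1}{2(2d-1)} .
\]
Therefore $A=\frac12I-bP_v$, where $b=d/(4d-2)>1/4$.

The root POVM first determines the summand $d$ and then applies $M$. If $v$ lies in the observed summand, output $1$ with probability
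\[
\frac12+\frac{1/2-(1-t)^d}{4b}\in[0,1].
\]
Otherwise output a fair coin. This implements $h_v$ exactly. Since each $V_d$ is finite, recording $d$ and one such output for each $v\in V_d$ gives a root POVM with countably many outcomes.

\paragraph{Step 2: Learning with four registers at a time}
Apply~\eqref{eq:gram} to the vectors $v^{\otimes4}$ with $v\in V_d$. It gives
\[
\Big\|\sum_{v\in V_d}P_v^{\otimes4}\Big\|\le1+d^2\cdot d^{-2}=2 .
\]
The sums for different $d$ have orthogonal supports. So Lemma~\ref{lem:bounded} applies with $r=4$ and $B=2$, and the class is PAC learnable.

\paragraph{Step 3: The single-copy lower bound}
Fix a single-copy procedure with $m$ samples. Choose $v$ uniformly from $V_d$, and let $\Dist$ be the point mass at $(v,1)$. Then $R(h_w)=\frac12-\frac14|\ip vw|^2$. Every $w\ne v$ has excess risk at least $1/6$, so at accuracy $1/8$ the procedure must identify $v$.

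Let $Q$ be the distribution of the sequence of outcomes when every register is maximally mixed on $\C^d$ and all labels are $1$. Compressed to $\C^d$, any POVM has a density with respect to its trace, and this density takes values in the density matrices. Hence the likelihood ratio of the first $i$ outcomes under $v$, relative to $Q$, has the form
\[
\ell_1\cdots\ell_i,\qquad \ell_i=d\,\bra v\tau_i\ket v ,
\]
where the density matrix $\tau_i$ depends on the first $i$ outcomes but not on $v$. By~\eqref{eq:design}, for every sequence of outcomes,
\[
\E_v[\ell_i^2]=\frac{d^2(1+\Tr\tau_i^2)}{d(d+1)}\le2 .
\]

Define $K_1=8m$ and $K_i=8mK_1\cdots K_{i-1}$. These numbers do not depend on $d$. Averaged over $v$, the probability that $i$ is the first index with $\ell_i>K_i$ is at most
\[
K_1\cdots K_{i-1}\,\frac{\E_Q\E_v[\ell_i^2]}{K_i}\le\frac1{4m}.
\]
If there is no such index, the full likelihood ratio is at most $K_1\cdots K_m$. Under $Q$, the output is independent of $v$. The average probability of identifying $v$ is therefore at most
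\[
\frac14+\frac{K_1\cdots K_m}{d(d+1)},
\]
which is less than $1/2$ for large $d$. \qed

\end{document}
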